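# How stable can a tail index plot be? Exact accuracy–stability frontiers for Pareto-type distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The tail index is usually read from a plot of estimates against the number $k$ of top order statistics, and many estimators are recommended because their plots are stable. This paper determines how much stability is possible and what it costs. We find the exact asymptotic frontier between squared error and each of three measures of roughness: number of steps, total variation and quadratic variation. The lower bounds hold at almost every parameter value for all scale invariant estimators based on the top order statistics, including nonlinear and randomised ones. They are attained by hard threshold, lasso and ridge penalties on the change from one $k$ to the next. After an explicit rescaling, the same three curves govern reduced-bias estimation with known or unknown second-order parameter. In particular, the variance of the Hill estimator is incompatible with bounded roughness.

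**Keywords and Phrases:** Statistics of extremes; Hill plot; exponential regression model; regularisation; information inequality; stochastic control.

**MSC 2010:** 62G32, 62G20, 93E20.

## 1. Introduction

Large insurance claims and financial losses are commonly modelled by Pareto-type distributions, for which

$$1-F(x)=x^{-1/\gamma}\ell(x)$$

with $\ell$ slowly varying and tail index $\gamma>0$. Write $U(x)=F^{\leftarrow}(1-1/x)$, and let $X_{1,n}\le\dots\le X_{n,n}$ be the order statistics of a positive i.i.d. sample. The weighted log-spacings and the Hill estimator [1] are

$$T_j=j\log\frac{X_{n-j+1,n}}{X_{n-j,n}},\qquad H_k=\frac1k\sum_{j\le k}T_j. \tag{1}$$

In practice one plots the estimates against $k$ and looks for a stable region [2, 3]. The Hill plot is erratic, and for large $k$ it drifts. Smoother plots come from kernel estimators [4], the QQ estimator [5] and averaging [6]. The drift is reduced by exponential regression [7, 8, 9], direct bias correction [10] and ridge regression [11].

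Ocran, Minkah, Kallah-Dagadu and Doku-Amponsah [12], continuing [13], make the objective explicit. They want a plot that is much more stable than Hill's and keeps its asymptotic variance $\gamma^2$. To this end they combine a ridge penalty with random weights, and they assess stability from graphs. The available lower bounds, such as [14, 15], concern a single estimate or interval. We know of no result that says how stable a whole plot can be.

We answer this question for plots over a window $k_0\le k\le k_1$, under two assumptions.

- **Assumption 1:** For large $y$, the derivative $g(y)=\frac{d}{dy}\log U(e^y)$ exists and is continuous. For some $\beta\ne0$ and $\rho'<\rho<0$,
$$\log g(y)=\log\gamma+\beta e^{\rho y}+O(e^{\rho' y}). \tag{2}$$
- **Assumption 2:** As $n\to\infty$, $k_0\to\infty$, $k_1/k_0\to\infty$, and $k_i=n^{s_i+o(1)}$ for $i=0,1$.

The Fréchet and Burr distributions satisfy (2) with $\rho'=2\rho$.

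The simplest case of the answer is as follows. Suppose that the bias is negligible and the mean squared error is $v\gamma^2/k$. Then, on average over $\log k$, the squared increments of the plot cannot be smaller than

$$\frac{v^2}{4(v-1)}\cdot\frac{\gamma^2}{k^3}\quad(1<v\le2),\qquad \frac{\gamma^2}{k^3}\quad(v\ge2).$$

These bounds are sharp. There are corresponding exact results for total variation and number of steps, where the optimal estimators we construct are nonlinear. All three results extend to the range of $k$ in which the Hill estimator is dominated by its bias.

The proof reduces the estimation problem to a tracking problem. The form of the optimal tracking rules and the verification technique are classical in stochastic control [16, 17]. The closest work is that of Cai, Rosenbaum and Tankov [18], who give pathwise lower bounds for tracking an observed process at small cost. That limit corresponds to the end $v\downarrow1$ of our curves. Estimation with switching or adjustment costs is also studied in [19, 20]. Our change of measure adapts the volume argument of Rissanen [21]. The variance factors $\sigma^2$ below are known from [7, 8, 9, 15]. The new results are the frontiers, their validity for arbitrary estimators, and their attainment.

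## 2. Estimation Methods

A **plot** is a sequence of positive statistics $\hat\gamma_k$, $k_0\le k\le k_1$, in which $\hat\gamma_k$ is a measurable function of $T_1,\dots,T_k$ and of a random element independent of the sample. Thus $\hat\gamma_k$ is any scale invariant estimator based on the top $k+1$ observations. It may depend on $n$, and no regularity is assumed.

Sums without limits run over $k_0<k\le k_1$. Put

$$L=\sum\frac1k,\qquad \langle z\rangle=\frac1L\sum\frac{z_k}{k},\qquad \hat\eta_k=\log\hat\gamma_k,\qquad \Delta_k=\hat\eta_k-\hat\eta_{k-1}.$$

The error and roughness of a plot are measured by

$$V=\frac1L\sum\log^2\frac{\hat\gamma_k}{\gamma},\quad R_0=\frac1L\sum\mathbf 1\{\Delta_k\ne0\},\quad R_1=\frac1L\sum\sqrt k\,|\Delta_k|,\quad R_2=\frac1L\sum k^2\Delta_k^2. \tag{3}$$

Draw $\hat\eta_k$ against $\log k$ and measure heights in units of $k^{-1/2}$. Then $V$ is the mean squared error, $R_1$ is the mean absolute slope and $R_2$ is the mean squared slope. The quantity $R_0$ is the number of steps per unit of $\log k$.

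Let $\tau=-\rho$ and $s(\rho)=2|\rho|/(1+2|\rho|)$. The bias of $H_k$ overtakes its standard deviation near $k=n^{s(\rho)}$. We distinguish three cases, numbered by the dimension $d$ of the relevant parameter $\vartheta$.

| Case $d$ | Window | $\vartheta$ | $\sigma$ |
|---|---|---|---|
| 1: negligible bias | $s_1<s(\rho)$ | $\gamma$ | $1$ |
| 2: large bias, $\rho$ known | $s(\rho)<s_0$, $\ s_1<s(\rho')$ | $(\gamma,\beta)$ | $1+1/\tau$ |
| 3: large bias, $\rho$ unknown | as in Case 2, and $s_1-s_0<s_0-s(\rho)$ | $(\gamma,\beta,\rho)$ | $(1+1/\tau)^2$ |

Remark 10 removes the extra restriction on the window in Case 3.

### 2.1. The proposed estimators

We first fit an exponential regression model recursively. For a working exponent $a>0$, let $f(x)$ consist of the first $d$ coordinates of $(1,x^a,x^a\log x)^\top$, and put

$$x_j=f(j/k_0),\qquad A_k=\sum_{j\le k}x_jx_j^\top.$$

If $d=1$, start from $\hat\theta_{k_0}=\log H_{k_0}$. Otherwise start from $\hat\theta_{k_0}=A_{k_0}^{-1}\sum_{j\le k_0}x_j(\log T_j+\gamma_E)$, where $\gamma_E$ is Euler's constant. For $k>k_0$ set

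$$\hat E_k=T_ke^{-x_k^\top\hat\theta_{k-1}},\qquad \varepsilon_k=k\log\Big(1+\frac{\hat E_k-1}{k}\Big),\qquad \hat\theta_k=\hat\theta_{k-1}+A_k^{-1}x_k\varepsilon_k. \tag{4}$$

Let $M_k=e_1^\top\hat\theta_k$ be the first coordinate. When $d=1$, this is exactly $\log H_k$.

In Case 2 take $a=\tau$. In Case 3, let $G_i$ be the average of $\log T_j$ over $j\le2^i\lfloor k_0/4\rfloor$, and define

$$\tilde\tau=\log_2\left|\frac{G_2-G_1}{G_1-G_0}\right|,\qquad w(x)=k_0^{-1/2}(n/k_0)^x.$$

Obtain $a$ by rounding $\tilde\tau$ down to the grid $a_0=0$, $a_{i+1}=a_i+w(a_i)$. If this gives no positive value, take $a=1$. In the construction and in the lemmas, $\sigma$ means $(1+1/a)^{d-1}$. This converges to the value in the table as $a\to\tau$.

The estimators of [11, 12] penalise the regression slope. Here the penalty is placed on the change of the estimate. For $p\in\{0,1,2\}$, let $\hat\eta_{k_0}=M_{k_0}$ and

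$$\hat\eta_k=\arg\min_{\eta}\big\{(\eta-M_k)^2+\lambda_k|\eta-\hat\eta_{k-1}|^p\big\},\qquad\hat\gamma_k=e^{\hat\eta_k}, \tag{5}$$

where $|x|^0=\mathbf 1\{x\ne0\}$. With a tuning constant $c>0$ and $c_k=c\sigma/\sqrt k$, the penalties and solutions are as follows.

- **Hard threshold** ($p=0$, $\lambda_k=c_k^2$): move to $M_k$ if $|M_k-\hat\eta_{k-1}|>c_k$, and otherwise stay.
- **Lasso** ($p=1$, $\lambda_k=2c_k$): move to the nearest point of $[M_k-c_k,M_k+c_k]$.
- **Ridge** ($p=2$, $\lambda_k=(k-1)/c$): $\hat\eta_k=\hat\eta_{k-1}+\frac{c}{k+c-1}(M_k-\hat\eta_{k-1})$.

#### 2.1.1. Asymptotic Properties of the Proposed Estimators

For a deterministic $a$ and $\theta\in\mathbb R^d$, let $P_\theta$ be the law under which

$$T_j=e^{x_j^\top\theta}E_j,\qquad j\le k_1,$$

with independent standard exponential $E_j$. Given $t=(T_1,\dots,T_{k_0})$, let $Q_t$ be the law of the remaining spacings under which the $\hat E_k$ in (4) are independent standard exponentials. Let $\Lambda$ be the density, with respect to $Q_t$, of the $P_\theta$-law of these remaining spacings. All statements about $P_\theta$ and $Q_t$ hold uniformly for $a$ in compact subsets of $(0,\infty)$.

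**Lemma 1.** In each of the three cases, the law of $(T_j)_{j\le k_1}$ is at vanishing total variation distance from that of independent exponentials with means $\gamma\exp\{\beta(j/n)^\tau\}$. It is also at vanishing distance from $P_\theta$, where, with $b=\beta(k_0/n)^\tau$,

- $\theta=\log\gamma$ in Case 1;
- $\theta=(\log\gamma,b)$ and $a=\tau$ in Case 2;
- $\theta=(\log\gamma,b,b(\tau-a))$ in Case 3, for any deterministic $a=\tau+O(w(\tau))$.

**Lemma 2.** Under $P_\theta$, put

$$q_k=(\hat\theta_k-\theta)^\top A_k(\hat\theta_k-\theta),\qquad S_k=\sum_{j\le k}x_j(E_j-1),\qquad Y_k=\frac{\sqrt k}{\sigma}e_1^\top A_k^{-1}S_k.$$

The joint law of $\Lambda$ and $(\hat\theta_k-\theta,\hat E_k,Y_k)_k$ does not depend on $\theta$. Moreover:

i. $q_{k_1}=O_P(1)$ and $\sum(M_k-\theta_1-\sigma Y_k/\sqrt k)^2=O_P(1)$.

ii. $\langle Y^2\rangle\to1$ in probability, and $\mathbb EY_k^4$ is bounded.

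iii. $\log\Lambda=\frac12\log(\det A_{k_1}/\det A_{k_0})+O_P(1)$.

To describe the frontiers, define

$$D(z)=e^{-z^2/2}\int_0^ze^{x^2/2}\,dx,\qquad J(z)=2\int_0^zD(x)\,dx.$$

Let $c_*=1.3069\ldots$ be the point at which $D$ is maximal, so that $c_*D(c_*)=1$. Put

$$\begin{aligned}
v_0(c)&=c^2/J(c),& r_0(c)&=1/J(c),& &c>0,\\
v_1(c)&=c/D(c),& r_1(c)&=1/(2D(c)),& &0<c\le c_*,\\
v_2(c)&=2c/(2c-1),& r_2(c)&=c^2/(2c-1),& &c\ge1,
\end{aligned} \tag{6}$$

and $\Phi_p(v)=\inf\{r_p(c):v_p(c)\le v\}$. The set is empty for $v\le1$, and then $\Phi_p(v)=\infty$.

**Theorem 3 (no plot lies below the frontier).** Fix $d$, windows satisfying Assumption 2, and any sequence of plots. If $d=2$, also fix $\rho$. There is a Lebesgue null set $\mathcal N\subset\mathbb R^d$ with the following property. For every $F$ that satisfies Assumption 1, falls under Case $d$ and has $\vartheta\notin\mathcal N$,

$$\liminf_{n\to\infty}\mathbb P\big(V\le\sigma^2v,\ R_p\le\sigma^pr\big)=0\qquad\text{whenever }p\in\{0,1,2\}\text{ and }r<\Phi_p(v). \tag{7}$$

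Also, $\liminf_n\mathbb P(V\le\sigma^2v)=0$ for $v<1$.

The conclusions remain true if the plot is selected from $m_n$ given plots after inspecting the entire sample, provided $\log m_n=o(L)$.

An exceptional set is unavoidable, since a constant plot is perfect at one value of $\gamma$.

**Theorem 4 (the frontier is attained).** Let Assumptions 1 and 2 hold, in any of the three cases. For every parameter value, every $p\in\{0,1,2\}$ and every $c$ in the range given in (6), the plot (5) satisfies

$$V\to\sigma^2v_p(c),\qquad R_p\to\sigma^pr_p(c)\qquad\text{in probability}.$$

Since $\Phi_1\ge c_*/2$ and $\Phi_2\ge1$, plots with $V=O_P(1)$ face the sharp floors $0.6534\ldots\sigma$ for $R_1$ and $\sigma^2$ for $R_2$. No finite increase in variance lowers them.

The lower bound can also be stated in terms of the usual asymptotic variance.

**Corollary 5.** In Theorem 3, let $\vartheta\notin\mathcal N$. Suppose that $\sqrt k(\hat\gamma_k-\gamma)\to_dN(0,v\sigma^2\gamma^2)$ along every sequence $k$ in the window. Then $v\ge1$ and

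$$\limsup_n\mathbb ER_p\ge\sigma^p\Phi_p(v),\qquad p=0,1,2.$$

If $v=1$, all three upper limits are infinite.

The next corollary concerns flatness over long stretches of $k$.

**Corollary 6.** Fix an integer $l\ge2$ and a sequence of plots. Outside a null set of parameters, if $\sum_{k_1/l<k\le k_1}\log^2(\hat\gamma_k/\gamma)=o_P(L)$, then

$$\liminf_n\mathbb P\Big(\frac1L\sum_{lk_0<k\le k_1}\log^2\frac{\hat\gamma_k}{\hat\gamma_{\lceil k/l\rceil}}\le\sigma^2r\Big)=0\qquad\text{for }r<\frac{(l-1)^2}{l}.$$

The proofs require three further lemmas. The first transfers statements from $Q_t$ to $P_\theta$.

**Lemma 7.** For every $\delta>0$ there is a $K$ such that, for all large $n$, every event $\mathcal E$ and every box $\Theta\subset\mathbb R^d$ with sides at least $k_0^{-1/2}$,

$$\frac1{\operatorname{vol}\Theta}\int_\Theta P_\theta(\mathcal E)\,d\theta\le\delta+K\sup_tQ_t(\mathcal E).$$

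For any plot, define its standardised distance from $M_k$ before and after the $k$th move by

$$Z_k^-=\sqrt k(\hat\eta_{k-1}-M_k)/\sigma,\qquad Z_k=\sqrt k(\hat\eta_k-M_k)/\sigma.$$

Let $\bar Z_k$ be $Z_k$ truncated to $[-B,B]$. Let $\mathcal H$ be the class of smooth functions with compactly supported derivative, and put $\mathcal Gh(z)=\frac12\{h''(z)+zh'(z)\}$. Define

$$N_1(h)=\frac1L\sum\{h(Z_k^-)-h(Z_k)\}-\langle\mathcal Gh(Z)\rangle,\qquad N_2(B)=\frac1{\sigma L}\sum\frac{\bar Z_k}{\sqrt k}(M_k-M_{k_1}).$$

**Lemma 8.** For $h\in\mathcal H$ and $B,\delta>0$ there is a $C$ such that, for all large $n$, all $t$ and all plots,

$$Q_t\big(|N_1(h)|+|N_2(B)|>\delta\big)\le4e^{-L/C}.$$

**Lemma 9.** Fix $p$. On the interior of the range of $c$ in (6) there is a continuous function $\lambda=\lambda(c)>0$ such that, with $\mu=v_p(c)+\lambda r_p(c)$, the following hold.

i. For every $\delta>0$ there is an $h\in\mathcal H$ such that, for all sufficiently large $B$ and all $z$,
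$$1+\min(z^2,B^2)+\mathcal Gh(z)-\mathbf 1\{p=2\}\frac{h'(z)^2}{4\lambda}\ge\mu-\delta. \tag{8}$$
In addition, $\sup h-\inf h\le\lambda$ if $p=0$, and $|h'|\le\lambda$ if $p=1$.

ii. If $r<\Phi_p(v)$, then $v+\lambda r<\mu$ for some rational $c$.

**Remark 10.** Any window of Case 2 can be cut into finitely many windows of Case 3. The inequality (14) behind Theorem 3 is linear and can be averaged over the pieces, so the lower bound with unknown $\rho$ holds on the whole window.

For attainment, restart (4) on each piece. For $p=0,1$, restart the plot too, which adds $O_P(1/L)$ to $R_p$. For $p=2$, continue the plot from its current value. If a piece starts at $k'$, this changes $\hat\eta_k$ by $O_P(k'^{-1/2})(k'/k)^c$, which does not affect the limits.

**Remark 11.** The data can decide between Cases 1 and 3. By Lemma 1 and (15) below, $\sqrt{k_0}\,|G_1-G_0|$ is $O_P(1)$ in Case 1 and grows like a power of $n$ in Case 3. Comparing it with $\log n$ gives one procedure that attains the frontier in both.

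## 3. Numerical Comparison

The following values are computed from (6).

| $v$ | $\Phi_0(v)$ | $\Phi_1(v)$ | $\Phi_2(v)$ | $\sqrt{2\Phi_2(v)/\pi}$ |
|---|---|---|---|---|
| 1.1 | 1.87 | 1.02 | 3.03 | 1.39 |
| 4/3 | 0.70 | 0.71 | 1.33 | 0.92 |
| 2 | 0.37 | 0.65 | 1.00 | 0.80 |

For example, a 10% loss in mean squared error permits a plot with about $4.3$ steps per tenfold increase of $k$, and no fewer. The last column is the mean absolute slope of a plot whose slopes are centred Gaussian with the smallest possible variance. The lasso plot, which attains $\Phi_1$, is shorter.

Expanding $D(z)=z-z^3/3+O(z^5)$ shows that, as $v\downarrow1$,

$$\Phi_0(v)\sim\frac1{6(v-1)},\qquad\Phi_1(v)\sim\frac1{\sqrt{12(v-1)}},\qquad\Phi_2(v)\sim\frac1{4(v-1)}.$$

## 4. Applications

**Weighted Hill estimators.** Apply the ridge recursion to $H_k$ itself, starting at $k=1$. For $c=2$ and $c=1$ this gives, respectively,

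$$\frac2k\sum_{j\le k}\Big(1-\frac j{k+1}\Big)T_j\qquad\text{and}\qquad\frac1k\sum_{j\le k}H_j.$$

The first has exactly the deterministic weights of [12, 13]. The second has the limiting kernel $-\log x$ of the QQ estimator. For Pareto data, the pair $\gamma^{-2}(k\operatorname{Var}\hat\gamma_k,\ k^3\operatorname{Var}(\hat\gamma_k-\hat\gamma_{k-1}))$ tends to $(4/3,4/3)$ and $(2,1)$, respectively. Both points lie on the frontier, and the second lies on its floor.

**Random weights and estimated penalties.** Theorem 3 covers random weights and any penalty estimated from $T_1,\dots,T_k$. It also covers choosing $\rho$ from a fixed finite grid to make the plot look flattest. By Corollary 5, none of these devices can combine variance $\gamma^2$ with bounded expected roughness, except at a null set of values of $\gamma$. The two aims of [12] therefore conflict, and (6) gives the best compromise.

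**Bias reduction.** Beyond $k=n^{s(\rho)}$, with $\rho$ unknown, the smallest $V$ and the floor for $R_2$ are both multiplied by $(1-1/\rho)^4$. Near $\rho=-1$ this factor is about $16$. Estimators such as that of [10] estimate $(\beta,\rho)$ at a much larger level, so they are not plots in our sense. Outside a null set, any gain they make over these bounds must come from spacings with index above $k$.

**Horizontal plots.** For Pareto data, $k\operatorname{Var}(H_k-H_{\lceil k/l\rceil})/\gamma^2\to l-1$. The bound in Corollary 6 is the fraction $1-1/l$ of this value. Across a tenfold change in $k$, an accurate plot can therefore reduce the mean squared change of the Hill plot by at most 10%.

## 5. Conclusion

The trade-off between accuracy and stability of tail index plots has an exact asymptotic solution:

- the frontiers for number of steps, total variation and quadratic variation are given by (6);
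- they are attained by hard threshold, lasso and ridge penalties on the increments;
- bias reduction rescales the frontiers and leaves their shape unchanged;
- nonlinearity, randomisation and limited selection in hindsight cannot improve on them.

The results concern averages over windows with $k_1/k_0\to\infty$. They do not describe the transition zone $k\asymp n^{s(\rho)}$, and they make no finite sample claim.

## 6. Proofs

Throughout, $C$ is a constant that may change from line to line, and $\mathbb E_{k-1}$ is conditional expectation given $T_1,\dots,T_{k-1}$. We first show that, uniformly in $k\ge k_0$,

$$k\,e_1^\top A_k^{-1}e_1=\sigma^2+o(1),\qquad|k\,e_1^\top A_k^{-1}x_k|=\sigma+o(1),\qquad\max_{j\le k+1}x_j^\top A_k^{-1}x_j\le C/k. \tag{9}$$

Replacing $f(j/k_0)$ by $f(j/k)$ is an invertible linear change of the nonconstant coordinates, so it leaves these three quantities unchanged. After the replacement, $A_k/k=\Gamma+o(1)$ with $\Gamma=\int_0^1ff^\top$.

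Müntz's formula [22] states that the $L^2(0,1)$ distance from $1$ to the span of distinct powers $x^{\tau_i}$, $\tau_i>0$, is $\prod_i\tau_i/(1+\tau_i)$. Letting two exponents merge when $d=3$, we obtain $(\Gamma^{-1})_{11}=\sigma^2$.

The function $\psi=e_1^\top\Gamma^{-1}f$ is orthogonal to the nonconstant coordinates of $f$, and hence to $x\psi'(x)$. Therefore $\psi(1)^2=\int_0^1(x\psi^2)'=\int_0^1\psi^2=\sigma^2$. Since $f$ is bounded on $(0,2]$, (9) follows.

### Proof of Lemma 1

Write $X_{n-j+1,n}=U(e^{y_j})$, where $y_j=-\log\omega_j$ and $\omega_1\le\dots\le\omega_n$ are uniform order statistics. Since $y_{k_1+1}\to\infty$ in probability, we may alter $g$ on a bounded interval and assume that it is positive and continuous on $[0,\infty)$.

By Rényi's representation, $E_j=j(y_j-y_{j+1})$ is standard exponential and independent of $(y_i)_{i>j}$. Also,

$$T_j=\int_0^{E_j}g(y_{j+1}+x/j)\,dx.$$

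Given $(y_i)_{i>j}$, the density of $T_j$ at its realised value is $e^{-E_j}/g(y_j)$. By Fubini's theorem, $T_j$ and $g(y_j)$ have the same conditional mean. Hence the expected conditional Kullback–Leibler divergence from the exponential law with mean $\gamma e^{\beta(j/n)^\tau}$ is $\mathbb E(e^{W_j}-1-W_j)$, where

$$W_j=\log\{g(y_j)/\gamma\}-\beta(j/n)^\tau=\beta\{\omega_j^\tau-(j/n)^\tau\}+O(\omega_j^{|\rho'|}).$$

The variables $W_j$ are uniformly bounded, so this divergence is at most $C\,\mathbb EW_j^2$.

The scaled beta variable $z=n\omega_j/j$ has bounded moments of every positive order, and $\mathbb E(z-1)^4\le C/j^2$. Using $|z^\tau-1|\le C|z-1|(1+z^\tau)$, we get

$$\mathbb EW_j^2\le Cj^{-1}(j/n)^{2\tau}+C(j/n)^{2|\rho'|}.$$

Apply the chain rule from $j=k_1$ down to $j=1$, conditionally on $y_{k_1+1}$, and remove the conditioning by convexity. The total divergence is at most $C(k_1/n)^{2\tau}+Ck_1(k_1/n)^{2|\rho'|}\to0$. Pinsker's inequality proves the first assertion.

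By the same formula for the divergence, it remains to check that the squared differences between the log-means and $x_j^\top\theta$ have vanishing sum. In Case 1 the sum is $O(k_1(k_1/n)^{2\tau})=o(1)$. In Case 2 it is zero. In Case 3,

$$w(\tau)^2=n^{-(1+2\tau)(s_0-s(\rho))+o(1)},$$

so $w(\tau)\log n\to0$. Expanding $(j/k_0)^{\tau-a}$ to first order bounds the sum by

$$Cw(\tau)^4(\log n)^4k_1(k_1/n)^{2\tau}=n^{(1+2\tau)(s_1-2s_0+s(\rho))+o(1)}\to0.\qquad\square$$

### Proof of Lemma 2

Put $u_k=x_k^\top(\hat\theta_{k-1}-\theta)$ and $\nu_k=x_k^\top A_k^{-1}x_k$. Then $\hat E_k=E_ke^{-u_k}$ and $\log\Lambda=\sum(u_k+\hat E_k-E_k)$. By induction, all the listed variables are functions of the $E_j$ alone.

We have $q_{k_0}=O_P(1)$, by the central limit theorem if $d=1$, and because $\mathbb Eq_{k_0}=d\pi^2/6$ otherwise. From (4) and (9),

$$q_k-q_{k-1}=u_k^2+2u_k\varepsilon_k+\nu_k\varepsilon_k^2,\qquad u_k^2\le Cq_{k-1}/k,\qquad|\varepsilon_k-(\hat E_k-1)|\le(\hat E_k-1)^2/k. \tag{10}$$

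Let $k^*$ be the first $k\ge k_0$ with $q_k>k^{1/8}$. For $k_0<k\le k^*$ we have $u_k^2\le Ck^{-7/8}$. For these $k$, write $\varepsilon_k=E_k-1-u_k+\zeta_k$. Then

$$|\mathbb E_{k-1}\zeta_k|+\mathbb E_{k-1}\zeta_k^2\le C(u_k^2+1/k). \tag{11}$$

It follows that $\mathbb E_{k-1}(q_k-q_{k-1})=-u_k^2+O(|u_k|^3+1/k)\le C/k$ for large $n$. Stopping $k^{-1/8}q_k$ at $k^*\wedge k_1$ gives

$$P_\theta(k^*\le k_1\mid T_1,\dots,T_{k_0})\le k_0^{-1/8}q_{k_0}+C\sum k^{-9/8}=o_P(1).$$

We may therefore insert the predictable factor $\mathbf 1\{k\le k^*\}$ in the $k$th term of each remainder below.

*Part i.* Equation (4) gives

$$A_k(\hat\theta_k-\theta)=S_k+I+\sum_{k_0<j\le k}x_j\zeta_j,\qquad I=A_{k_0}(\hat\theta_{k_0}-\theta)-S_{k_0}.$$

Let $\|y\|_k^2=y^\top A_k^{-1}y$. Then $\mathbb E\|S_k\|_k^2=d$ and $\|I\|_{k_0}=O_P(1)$. By (9) and (11),

$$\|I\|_k^2\le\operatorname{tr}(A_k^{-1}A_{k_0})\|I\|_{k_0}^2\le C\frac{k_0}k\|I\|_{k_0}^2,\qquad\mathbb E\Big\|\sum_{k_0<j\le k}x_j\zeta_j\Big\|_k^2\le Ck^{-3/4}.$$

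For the second bound, split $\zeta_j$ into its conditional mean and a martingale difference. Part i follows because $q_k=\|A_k(\hat\theta_k-\theta)\|_k^2$ and $(e_1^\top A_k^{-1}y)^2\le C\|y\|_k^2/k$.

*Part ii.* By (9), $\mathbb EY_k^2\to1$ uniformly, and $Y_k$ is a linear combination of the $E_j-1$, $j\le k$, with coefficients $O(k^{-1/2})$. Thus $\mathbb EY_k^4\le C$ and $\operatorname{Cov}(Y_j^2,Y_k^2)\le Cj/k$ for $j\le k$. Hence $\operatorname{Var}\langle Y^2\rangle\le C/L$.

*Part iii.* The $k$th term of $\log\Lambda$ is

$$u_k-\hat E_k(e^{u_k}-1)=-\tfrac12(u_k^2+2u_k\varepsilon_k)-\tfrac12(\hat E_k-1)u_k^2+O\big(\hat E_k|u_k|^3+|u_k|(\hat E_k-1)^2/k\big).$$

Both $(\hat E_k-1)u_k^2$ and $\nu_k(\varepsilon_k^2-1)$ have conditional mean and conditional variance $O(k^{-21/16})$. The $O(\cdot)$ term has absolute mean of the same order. The sums of all three are therefore $o_P(1)$, and (10) gives

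$$\log\Lambda=\tfrac12\sum\nu_k-\tfrac12(q_{k_1}-q_{k_0})+o_P(1).$$

Finally, $\det A_{k-1}=(1-\nu_k)\det A_k$ and $\sum\nu_k^2\to0$. $\square$

### Proof of Lemma 7

By subdivision, assume that the sides of $\Theta$ lie between $k_0^{-1/2}$ and $2k_0^{-1/2}$. Then $(\det A_{k_0})^{-1/2}\le C\operatorname{vol}\Theta$. Let $\theta^\circ$ be the centre of $\Theta$, and let $p_\theta$ be the density of $t$ under $P_\theta$.

For $\theta\in\Theta$ and $j\le k_0$ we have $|x_j^\top(\theta-\theta^\circ)|\le Ck_0^{-1/2}$. Hence $\log(p_\theta/p_{\theta^\circ})$ has bounded mean and variance under $P_\theta$. By Lemma 2, there is a $K'$ such that the event

$$\Omega_\theta=\big\{p_\theta\le K'p_{\theta^\circ},\quad\Lambda\le K'(\det A_{k_1}/\det A_{k_0})^{1/2},\quad q_{k_1}\le K'\big\}$$

has $P_\theta$-probability at least $1-\delta$ for all $\theta\in\Theta$ and all large $n$.

For fixed data, $\{\theta:q_{k_1}\le K'\}$ is an ellipsoid of volume $CK'^{d/2}(\det A_{k_1})^{-1/2}$. Fubini's theorem now gives

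$$\int_\Theta P_\theta(\mathcal E\cap\Omega_\theta)\,d\theta\le CK'^{\,2+d/2}(\det A_{k_0})^{-1/2}\int p_{\theta^\circ}(t)Q_t(\mathcal E)\,dt.$$

Divide by $\operatorname{vol}\Theta$ to finish. If $\mathcal E$ involves auxiliary randomness, integrate the last inequality over its law first. $\square$

### Proof of Lemma 8

Condition on the auxiliary randomness. Under $Q_t$, the variable $\varepsilon_k$ is independent of the past, with $\mathbb E\varepsilon_k=O(1/k)$, $\mathbb E\varepsilon_k^2=1+O(1/k)$ and $|\varepsilon_k|\le2|\hat E_k-1|$. By (9), there are deterministic $\kappa_k$ with $|\kappa_k|\to1$ uniformly such that

$$M_k-M_{k-1}=\frac{\sigma\kappa_k\varepsilon_k}k,\qquad Z_k^-=\sqrt{\frac k{k-1}}\,Z_{k-1}-\frac{\kappa_k\varepsilon_k}{\sqrt k}. \tag{12}$$

Since $h'$ has compact support, Taylor's formula gives, uniformly in $Z_{k-1}$,

$$h(Z_k^-)-h(Z_{k-1})=\frac{\mathcal Gh(Z_{k-1})+o(1)}k+\xi_k,$$

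where the $\xi_k$ are martingale differences with $|\xi_k|\le C(1+\hat E_k)/\sqrt k$. Both $h$ and $\mathcal Gh$ are bounded, so shifting the index gives $LN_1(h)=\sum\xi_k+o(L)$.

Summation by parts gives

$$LN_2(B)=-\sum_{k_0<j\le k_1}\frac{\kappa_j\varepsilon_j}j\sum_{k_0<k<j}\frac{\bar Z_k}{\sqrt k}.$$

The inner sum is predictable and at most $2B\sqrt j$ in absolute value. So $LN_2(B)$ is also, up to $o(1)$, a sum of martingale differences with a bound of the same form.

Such differences satisfy $\mathbb E_{k-1}e^{x\xi_k}\le e^{Cx^2/k}$ for $|x|\le1$ and large $n$. Thus

$$Q_t\Big(\Big|\sum\xi_k\Big|>\delta L/4\Big)\le2\exp\{(Cx^2-x\delta/4)L\},\qquad 0<x\le1.$$

A small fixed $x$ proves the lemma. $\square$

### Proof of Lemma 9

The ratio $D(z)/z=\int_0^1e^{-z^2(1-x^2)/2}dx$ decreases from $1$ to $0$ on $(0,\infty)$, and so does $J(z)/z^2$. Also $D'=1-zD$ and $D''=-D-zD'$. Thus $D''<0$ at every positive zero of $D'$. Since $D(z)\to0$ at infinity, there is exactly one such zero, $c_*$, and $D''<0$ on $(0,c_*]$.

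We have $\mathcal GJ=1$ and $\mathcal Gz^2=1+z^2$. Hence the even function $h_0=\mu J-z^2$ satisfies $1+z^2+\mathcal Gh_0=\mu$.

*Part i.* It suffices to prove (8) with $z^2$ in place of $\min(z^2,B^2)$. One can then take any $B\ge\sqrt\mu$ beyond the support of $h'$. In each case below, substitution confirms that $\mu=v_p(c)+\lambda r_p(c)$.

For $p=0$, take $\mu=c/D(c)$ and $\lambda=h_0(c)$. Then $h_0'>0$ on $(0,c)$ and $h_0'(c)=0$. So $\lambda>0$ and $h_0''(c)\le0$, and the latter gives $\mu\le1+c^2$. Let $h=h_0$ on $[-c,c]$ and $h=\lambda$ elsewhere.

For $p=1$, take $\mu=1/D'(c)$ and $\lambda=h_0'(c)=2\mu D(c)-2c$. Then $h_0''>0$ on $[0,c)$ and $h_0''(c)=0$. Let $h$ be even and equal to $h_0$ on $[-c,c]$. Continue with $h'=\lambda$ up to $c+\sqrt\mu$, then let $h'$ decrease with slope $-1$ to zero and stay there.

In both cases $h'$ is Lipschitz with compact support, the required bound by $\lambda$ holds, and $1+z^2+\mathcal Gh\ge\mu$ almost everywhere. Convolve $h$ with a smooth symmetric probability density supported in $[-\epsilon,\epsilon]$. This preserves the bound by $\lambda$ and weakens the inequality by only $O(\epsilon)$.

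For $p=2$, take $\alpha=1/(c-1)$, $\mu=1+\alpha$ and $\lambda=\alpha^2/(1+\alpha)$. Let $h'(z)=2\alpha z\chi(z)$. Here $\chi$ is even, smooth and compactly supported, with $0\le\chi\le1$, $\chi=1$ on $\{z^2\le\alpha\}$ and $|z\chi'|\le\delta/\alpha$. Then

$$\begin{aligned}1+z^2+\mathcal Gh-\frac{h'^2}{4\lambda}&=1+\alpha\chi+\alpha z\chi'+z^2\{1+\alpha\chi-(1+\alpha)\chi^2\}\\&\ge1+\alpha\chi-\delta+z^2(1-\chi)\ \ge\ \mu-\delta.\end{aligned}$$

*Part ii.* Suppose that $v+\lambda r\ge\mu$ for all rational $c$. By continuity, $\lambda\{r-r_p(c)\}\ge v_p(c)-v$ for all interior $c$. On the interior, $v_p$ has range $(1,\bar v)$, where $\bar v=\infty,\ c_*^2,\ 2$ for $p=0,1,2$.

- If $v\le1$, then $r\ge r_p(c)$ for all $c$. This is impossible because $r_p$ is unbounded.
- If $v=v_p(c)$ for an interior $c$, then $r\ge r_p(c)\ge\Phi_p(v)$.
- If $v\ge\bar v$, let $c\uparrow c_*$ when $p=1$ and $c\downarrow1$ when $p=2$. Then $\lambda\to\infty$, so $r$ is at least the endpoint value of $r_p$, which is at least $\Phi_p(v)$. $\square$

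### Proof of Theorem 3

*Step 1: an inequality under $P_\theta$.* Here $\theta_1=\log\gamma$. By Lemma 2(i),

$$\sqrt k(\hat\eta_k-\theta_1)/\sigma=Z_k+Y_k+Y_k',\qquad\langle Y'^2\rangle=o_P(1).$$

The same lemma gives $M_{k_1}-\theta_1=O_P(k_1^{-1/2})$, so $\langle\bar Z(Y+Y')\rangle=N_2(B)+O_P(1/L)$. With Lemma 2(ii), this yields

$$\langle(\bar Z+Y)^2\rangle=1+\langle\bar Z^2\rangle+2N_2(B)+o_P(1). \tag{13}$$

The $o_P(1)$ terms in this step are bounded by variables that do not depend on the plot.

Let $V^B=\langle\min\{k(\hat\eta_k-\theta_1)^2/\sigma^2,4B^2\}\rangle$, so that $V^B\le V/\sigma^2$. Considering $|Y_k|\le B$ and $|Y_k|>B$ separately shows that

$$(\bar Z_k+Y_k)^2\le\min\{(Z_k+Y_k)^2,4B^2\}+4Y_k^4/B^2.$$

Hence $\langle(\bar Z+Y)^2\rangle\le V^B+4\langle Y^4\rangle/B^2+o_P(1)$.

Take $h$ from Lemma 9. Since $Z_k-Z_k^-=\sqrt k\Delta_k/\sigma$,

$$h(Z_k^-)-h(Z_k)\le\begin{cases}\lambda\mathbf 1\{\Delta_k\ne0\},&p=0,\\ \lambda\sqrt k|\Delta_k|/\sigma,&p=1,\\ h'(Z_k)^2/(4\lambda k)+(\lambda+C/k_0)k^2\Delta_k^2/\sigma^2,&p=2.\end{cases}$$

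The last line uses Taylor's formula and $xy\le x^2/(4\lambda k)+\lambda ky^2$. Average (8) at $z=Z_k$, and use these bounds, the definition of $N_1$ and (13). We obtain

$$V^B+\Big(\lambda+\frac C{k_0}\Big)\frac{R_p}{\sigma^p}\ge\mu-\delta-\frac{4\langle Y^4\rangle}{B^2}-|N_1(h)|-2|N_2(B)|-o_P(1). \tag{14}$$

Using only $\langle\bar Z^2\rangle\ge0$ in (13), the same inequality holds with $\mu=1$ and without the $R_p$ term.

*Step 2: the null set.* Fix $h$, $B$ and $\delta'>0$. Let $\mathcal E_n$ be the event that $|N_1(h)|+|N_2(B)|>\delta'$ for at least one of the $m_n$ plots. By Lemma 8,

$$\sup_tQ_t(\mathcal E_n)\le4m_ne^{-L/C}\to0.$$

Associate $\theta$ with $\vartheta$ as in Lemma 1. In Case 3, use the deterministic exponent $a=a_i$ for which $a_i\le\tau<a_{i+1}$. We claim that $P_\theta(\mathcal E_n)$, as a function of $\vartheta$, tends to zero in $L^1$ on compact subsets of the parameter domain.

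In Cases 1 and 2, a fixed box for $\log\gamma$ or $(\log\gamma,\beta)$ maps affinely onto a box whose sides eventually exceed $k_0^{-1/2}$. Lemma 7 applies directly.

In Case 3, put $b_i=(k_0/n)^{a_i}$ and consider the part of the compact set with $\tau\in[a_i,a_{i+1})$. There the map $(\log\gamma,\beta,\tau)\mapsto\theta$ is injective. Its Jacobian has modulus $|\beta|(k_0/n)^{2\tau}\ge b_i^2/C$, because $w(a_i)\log n\to0$ uniformly. Its image lies in a box with sides $C$, $Cb_i$ and $Cb_iw(a_i)=Ck_0^{-1/2}$. By Lemma 7, the integral over this part is $o(1)\,w(a_i)$, uniformly in $i$. Summing over $i$ proves the claim.

Only countably many triples $(h,B,\delta')$ are needed, namely those arising from rational $c,\delta,\delta'$ and integer $B$. A diagonal argument gives one subsequence and one null set $\mathcal N$ such that $P_\theta(\mathcal E_n)\to0$ along the subsequence, for all these triples and all $\vartheta\notin\mathcal N$.

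*Step 3: conclusion.* Let $r<\Phi_p(v)$. By Lemma 9(ii), choose rational $c$ and $\delta>0$ with $v+\lambda r<\mu-3\delta$. By (14) and Markov's inequality, along the subsequence, the $P_\theta$-probability that some plot has $V\le\sigma^2v$ and $R_p\le\sigma^pr$ is at most $C/(\delta B^2)+o(1)$. Let $B\to\infty$.

The event depends only on $T_1,\dots,T_{k_1}$ and the auxiliary randomness, so Lemma 1 transfers the conclusion to $F$. The strict inequality absorbs the vanishing difference between $(1+1/a)^{d-1}$ and the tabulated $\sigma$. This proves (7). The version of (14) with $\mu=1$ gives the assertion for $v<1$. $\square$

### Proof of Theorem 4

First let $a$ be deterministic and work under $P_\theta$. For the plots (5), the variables $Z_k$, $Z_k^-$, $N_1$ and $N_2$ are functions of the $\hat E_k$ alone. The law of the $\hat E_k$ does not depend on $\theta$ under $P_\theta$, nor on $t$ under $Q_t$. By Lemma 7, any $o_P(1)$ or $O_P(1)$ statement about them passes from $Q_t$ to every $P_\theta$. In particular, $N_1(h)$, $N_2(B)$ and $\max_k|\varepsilon_k|/\sqrt k$ are all $o_P(1)$.

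*The cases $p=0,1$.* Here $|Z_k|\le c$, so (13) with $B=c$ gives $V/\sigma^2=1+\langle Z^2\rangle+o_P(1)$. By (12), whenever the plot moves, $c<|Z_k^-|\le c+o_P(1)$, uniformly in $k$. After the move, $Z_k=0$ if $p=0$, and $Z_k=c\operatorname{sign}Z_k^-$ if $p=1$.

Apply $N_1(h)=o_P(1)$ to two functions in $\mathcal H$ that equal $J(z)$ and $z^2$ on $[-c-1,c+1]$. For $p=0$ this gives

$$\{J(c)+o_P(1)\}R_0=1+o_P(1),\qquad\{c^2+o_P(1)\}R_0=1+\langle Z^2\rangle+o_P(1).$$

For $p=1$ it gives

$$\{2D(c)+o_P(1)\}R_1/\sigma=1+o_P(1),\qquad\{2c+o_P(1)\}R_1/\sigma=1+\langle Z^2\rangle+o_P(1).$$

These equations yield the limits in (6).

*The case $p=2$.* Now $Z_k^--Z_k=cZ_k/(k-1)$. By (12), $Z_k$ is a linear combination of the $\varepsilon_j$, $k_0<j\le k$, with deterministic coefficients of size at most $Cj^{-1/2}(j/k)^{c-1/2}\le Ck^{-1/2}$. Its fourth moment under $Q_t$ is therefore bounded, and $\langle Z^4\rangle=O_P(1)$.

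Fix a smooth compactly supported $\chi$ equal to $1$ on $[-1,1]$, and take $h(z)=z^2\chi(z/B)$ with $B\ge1$. Then $N_1(h)=o_P(1)$ gives $\langle cZh'(Z)-\mathcal Gh(Z)\rangle=o_P(1)$. Also,

$$|czh'(z)-\mathcal Gh(z)-(2c-1)z^2+1|\le Cz^4/B^2.$$

Letting $B\to\infty$ shows that $\langle Z^2\rangle\to1/(2c-1)$. Thus $R_2/\sigma^2=(c^2+o(1))\langle Z^2\rangle\to r_2(c)$. Finally, $\langle(Z-\bar Z)^2\rangle\le\langle Z^4\rangle/B^2$, so (13) gives $V/\sigma^2\to1+1/(2c-1)=v_2(c)$.

*Return to $F$.* Lemma 1 completes Cases 1 and 2. In Case 3, its first assertion gives

$$G_i=\log\gamma-\gamma_E+\frac\beta{1+\tau}\Big(\frac{2^i\lfloor k_0/4\rfloor}n\Big)^\tau+O_P(k_0^{-1/2}),\qquad i=0,1,2. \tag{15}$$

Hence $\tilde\tau=\tau+O_P(w(\tau))$. Within $O(w(\tau))$ of $\tau$, the grid has mesh $(1+o(1))w(\tau)$. With probability arbitrarily close to one, the selected exponent is therefore one of a bounded number of deterministic values $a=\tau+O(w(\tau))$. Lemma 1 and the argument above apply to each of them, and a union bound finishes the proof. $\square$

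### Proof of Corollary 5

Convergence along every sequence $k$ gives $\limsup_n\mathbb EV^B\le v$ for each $B$. Take the minimum of the left side of (14) over the $m_n$ plots and truncate it at $\mu$. The result is bounded and nonnegative, so Lemma 1 transfers its expectation from $P_\theta$ to $F$. Along the subsequence of Theorem 3, that expectation is at least $\mu-\delta-C/B^2-o(1)$.

If $r=\limsup_n\mathbb ER_p/\sigma^p$ is finite, it follows that $v+\lambda r\ge\mu$ for every rational $c$. Lemma 9(ii) then gives $r\ge\Phi_p(v)$. The version of (14) with $\mu=1$ gives $v\ge1$. $\square$

### Proof of Corollary 6

Put $y_k=\log(\hat\gamma_k/\gamma)$ and $j=\lceil k/l\rceil$. The extrapolation $(l\hat\eta_k-\hat\eta_j)/(l-1)$ is the logarithm of a plot on the window $lk_0\le k\le k_1$. Its squared error is

$$\frac{ly_k^2-y_j^2}{l-1}+\frac l{(l-1)^2}(y_k-y_j)^2.$$

Each $j$ with $k_0<j\le k_1/l$ arises from exactly $l$ values of $k$. The sum of the first terms over $lk_0<k\le k_1$ is therefore at most $2\sum_{k_1/l<k\le k_1}y_k^2=o_P(L)$. Now apply the assertion of Theorem 3 for $v<1$ to the extrapolated plot. $\square$
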